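# Measuring Associations with Products of k Responses: The Sharp Exponent 1 + 1/k for Locally Unbiased Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The neighbor correlation coefficient estimates $R^2$ by multiplying responses in pairs. We ask how much data such a restriction can cost. A two-stage statistic has order $k$ if each of its terms involves at most $k$ responses, with weights learned in any way from a separate sample. We prove that every statistic of $n$ i.i.d. observations with variance $v\ge 1/n$ can be converted into one of order $k$ that reproduces its mean and influence function, to any fixed accuracy, from $O(n(nv)^{1/k})$ observations. For $v\le 1$ this is optimal for every $k$, as shown by a $k$-way interaction with uniform predictors and binary responses. Among locally unbiased statistics of bounded variance, the worst-case cost of order $k$ is therefore $n^{1+1/k}$, and that of pairs is $n^{3/2}$. For binary responses, a known predictor law and a regression function bounded by $1/2$, the pairwise statistic can also be chosen so that its mean never overstates the association. For noise-free relationships, a single such pairwise statistic of bounded variance can need order $n^2/\log n$ observations.

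## Introduction

An association measure is meant to report how predictable a response is without a model of it being built. Consider i.i.d. observations from

$$y=f(\mathbf x)+e,\qquad E[e\mid\mathbf x]=0,\qquad \mathbf x\sim\nu. \tag{1}$$

For $y\in\{-1,1\}$, put $V(f)=\|f\|^2$, with the norm of $L^2(\nu)$. Then $R^2=(V-m^2)/(1-m^2)$, where $m=Ey$. Since $m$ is easy to estimate, the difficulty lies in $V$.

The neighbor correlation coefficient, *nCor* (Zhang 2020), orders the predictors along a short route and correlates consecutive responses. Apart from normalization, it is quadratic in the responses. So are nearest neighbor estimators (Devroye et al. 2018), projection estimators (Laurent 1996), and the estimators of Kong and Valiant (2018). Fitting a model and validating it on fresh data, as in floodgate (Zhang and Janson 2020), uses one fresh response per term. Semiparametric statistics has a similar ladder, from cross-fitted one-step estimators (Chernozhukov et al. 2018) to higher order influence functions (Robins et al. 2008).

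The first step of this ladder has been compared with general procedures. Klaassen (1987) proved that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Kothari and Livni (2018) turned a refutation algorithm using $n$ observations into a learner using $O(n^3)$. Gerber and Polyanskiy (2024) found a quadratic relation between testing and estimation in several models. Jia and Polyanskiy (2025) proved one direction of it, up to logarithms, for orthosymmetric convex Gaussian sequence models.

Less is known about the higher steps. Cai and Low (2005) showed that fixed quadratic estimators can be suboptimal, and Feldman and Ghazi (2017) separated $k$-wise statistical queries for learning. Neither lower bound allows weights obtained by unrestricted learning. We know of no earlier result that determines, for $k\ge2$, how far learned statistics of order $k$ can fall behind arbitrary ones.

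This study gives four results.

(i) Every statistic can be reduced to order $k$, keeping its mean and influence function, with $O(n+n(nv)^{1/k})$ observations. Only finite variance is assumed.

(ii) For $V$, with noisy binary responses and known $\nu$, a locally unbiased statistic can be reduced to a weighted neighbor correlation whose mean is a lower bound for every relationship.

(iii) The exponent $1+1/k$ is optimal for every $k$. In particular, a two-way interaction with $L$ levels per predictor can be certified from $O(L^{2/3})$ observations, while pairwise statistics of bounded variance need order $L$.

(iv) Without noise, the loss for a single pairwise lower bound of bounded variance can be quadratic, up to a logarithm.

The next two sections give the definitions and the reductions. A comparative analysis then establishes the lower bounds. All proofs are in the supplementary material.

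## Statistics of order k

**Definition 1.** *A two-stage statistic $W$ uses a training sample $S$ and an independent evaluation sample, each of size $T$. It has order $k$ if it is a sum of terms, each depending on at most $k$ evaluation responses. The terms may depend arbitrarily on $S$ and on all evaluation predictors. Its mean map $p_S(Q)$ is the expectation of $W$ when $S$ is held fixed and the evaluation sample has law $Q$.*

An ordinary statistic $F$ of $n$ observations has mean map $G(Q)=E_QF$. Its *influence function* at $P$ is the centered $\varphi\in L^2(P)$ such that

$$\frac{d}{dt}G\big(P+t(Q-P)\big)\Big|_{t=0}=\int\varphi\,dQ \tag{2}$$

for all $Q$ with bounded density with respect to $P$. The influence function of $p_S$ is denoted by $\varphi_S$.

For binary responses and fixed $\nu$, a law is identified with its regression function $f$, where $|f|\le1$. The gradient in $L^2(\nu)$ is then

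$$\nabla G(f)(\mathbf x)=\tfrac12\big(\varphi(\mathbf x,1)-\varphi(\mathbf x,-1)\big).$$

**Definition 2.** *A statistic is conservative if $G(g)\le V(g)$ for every regression function $g$. It is unbiased at $f$ if $G(f)=V(f)$, and locally unbiased at $f$ if in addition $\nabla G(f)=2f$. For a two-stage statistic these terms refer to $p_S$, for every $S$.*

Holding $S$ fixed is essential. Otherwise the training stage could compute any statistic and return it as a constant.

The uncentered *nCor* numerator $T^{-1}\sum_i y_{[i]}y_{[i+1]}$ has order 2 along any closed route chosen without the evaluation responses. It is conservative because $2ab\le a^2+b^2$.

**Lemma 1.** *If a conservative statistic is unbiased at $f$ and $|f|\le1/2$, then it is locally unbiased at $f$.*

## Reducing the order of a statistic

### Reduction to order k

Algorithm 1 replaces a few training points by evaluation points and extrapolates to the case in which all of them are replaced. The extrapolation is borrowed from the generalized jackknife (Schucany, Gray, and Owen 1971). The damping of high order terms by subsample averaging is familiar from bagging (Buja and Stuetzle 2006).

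**Algorithm 1** Order reduction.

*Input:* a statistic $F$ of $n$ observations, an order $1\le k\le n$, and the two samples.

1. Symmetrize $F$ over its arguments.
2. For $r=0,\dots,k$, let $A_r$ be the average of $F$ over all data sets made of $r$ evaluation points and $n-r$ training points.
3. Find the polynomial $\pi$ of degree at most $k$ with $\pi(r)=A_r$ for these $r$.

*Output:* $W=\pi(n)$.

**Theorem 1.** *Let $\tau=8n/T\le1$. The output of Algorithm 1 has order $k$. For every law $P$, on any sample space, with $v=\mathrm{Var}_PF<\infty$, it satisfies*

$$E\big(p_S(P)-G(P)\big)^2\le v\tau^{k+1},\qquad E\|\varphi_S-\varphi\|^2_{L^2(P)}\le nv\tau^{k},\qquad E\,\mathrm{Var}(W\mid S)\le v\tau. \tag{3}$$

*In particular, the influence function is reproduced with root mean square error at most $\eta$ when*

$$T\ge 8n\max\{1,(nv/\eta^2)^{1/k}\}. \tag{4}$$

**Remark 1.** (i) If $nv$ is bounded, order 1 needs only $O(n)$ observations. This is a finite sample counterpart of Klaassen's theorem. (ii) If only $v$ is bounded, orders $1,2,3,\dots$ need at most a constant times $n^2,n^{3/2},n^{4/3},\dots$ observations. (iii) Any order $k\ge\log_2(nv/\eta^2)$ needs only $T=16n$. (iv) The target functional is arbitrary, so the theorem also covers estimators of interaction strength, nonlinearity and redundancy.

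### Reduction to neighbor correlation

For $k=2$, the local guarantee can be turned into one that holds for all relationships.

**Theorem 2.** *Let responses be binary and $\nu$ be known. Let $F$ be a square integrable statistic of $n\ge2$ observations, $T\ge8n$, and $D$ a positive integer. From $F$, $\nu$ and $S$ one can construct the kernel $\kappa$ of an orthogonal projection of rank at most $D+1$ such that*

$$W=\frac1{T(T-1)}\sum_{i\ne j}\kappa(\mathbf x_i,\mathbf x_j)\,y_iy_j \tag{5}$$

*has the following properties.*

*(i) It is conservative. Given $S$, its variance is at most $4/T+2(D+1)/(T(T-1))$ at every regression function.*

*(ii) If $|f|\le1/2$, $v=\mathrm{Var}_fF$, and $S$ is drawn under $f$, then*

$$E\big[V(f)-p_S(f)\big]\le\|\nabla G(f)-2f\|^2+\frac{64n^3v}{T^2}+\frac{2n^2v}{D}. \tag{6}$$

**Remark 2.** Consider any model with $|f|\le1/2$ on which some conservative statistic of $n$ observations is unbiased with bounded variance. By Lemma 1, the first term of (6) vanishes. Taking $T$ and $D$ to be large multiples of $n^{3/2}$ and $n^2$ recovers $V$ to any fixed accuracy. Chebyshev's inequality then gives a lower confidence bound that remains valid outside the model.

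## Comparative analysis

### Interaction effects

Fix $k\ge1$ and put $\beta=1/(10k)$. Let $\mathbf x$ be uniform on $[0,1]^k$. Let $I_0=[0,\beta]$, and cut $(\beta,1]$ into equal intervals $I_1,\dots,I_L$. The model $\mathcal M$ consists of the functions

$$f(\mathbf x)=\tfrac12\,u_1(x_1)\cdots u_k(x_k), \tag{7}$$

where each $u_j$ equals 1 on $I_0$ and an unknown sign on each other interval. This is a multiplicative interaction in the sense of Tukey (1949). Every member has $V=1/4$. The task is to establish this value without assuming that the model is true.

**Theorem 3.** *Let responses be binary. There are constants $c,C>0$, depending only on $k$, for which the following hold.*

*(i) For $n\ge3k+1$, there is a conservative statistic of order $2k$ on $n$ observations that is locally unbiased on $\mathcal M$. It has no training stage, and its variance is at most $Cn^{-1}(1+L/n)^k$ at every regression function. Order $k+1$ suffices if conservativeness is not required.*

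*(ii) Let $W$ be a two-stage statistic of order $k$ with $T\le cL$ and $E\,\mathrm{Var}(W\mid S)\le1$ on $\mathcal M$. If $f$ is drawn uniformly from $\mathcal M$, then*

$$E\|\nabla p_S(f)-2f\|\ge0.7. \tag{8}$$

*Moreover, there is a regression function $f'$, determined by $f$ and the training predictors alone, such that*

$$V(f')\le0.05,\qquad E\big(p_S(f)-p_S(f')\big)^2\le C(T/L)^k. \tag{9}$$

*If $W$ is conservative, then $E\,p_S(f)\le0.1$.*

*(iii) Take any lower confidence bound for $V$ on $n$ observations that has level $1-\alpha$ for all regression functions. For $f$ drawn uniformly from $\mathcal M$, it exceeds $1/40$ with probability at most $\alpha+n^{k+1}/L^k$.*

Thus the optimal sample size is of order $L^{k/(k+1)}$, whereas order $k$ requires a multiple of $L$. No fixed order is optimal in all models.

**Corollary 1.** *For each $k$ there are $c',C'>0$ with the following property. If $n\ge3k+1$ and $C'/n\le v\le1$, then $L$ can be chosen so that the statistic in Theorem 3(i) has variance at most $v$, while Theorem 3(ii) applies to all $T\le c'n(nv)^{1/k}$. Hence, for fixed $k$ and small fixed $\eta$, the sample size (4) is optimal up to a constant in this range.*

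**Remark 3.** The function $f'$ in (9) does not depend on $W$. For $J$ such statistics, the vectors of means at $f$ and $f'$ have expected squared distance at most $CJ(T/L)^k$. When $T=o(L)$, a fixed Lipschitz combination of boundedly many means therefore cannot separate them. This covers differences of *nCor* numerators, on which the coefficients of interaction and essentialness of Zhang (2020) are based.

### Threshold relationships

The next example shows that Theorem 2 does not extend to noise-free relationships when a small bias is allowed. Let $\mathbf x$ be uniform on $\{-1,1\}^M$. Let $\mathcal H$ consist of the functions $\mathrm{sign}\langle w,\mathbf x\rangle$ for which $\max_i|w_i|\le M^{-1/4}\|w\|$ and $\langle w,\mathbf x\rangle$ never vanishes. Each has $V=R^2=1$.

**Theorem 4.** *Let responses be binary.*

*(i) For every $\delta\in(0,1)$ and all large $M$, there is a conservative statistic of order 4 on $O_\delta(\sqrt M)$ observations whose mean is at least $1-\delta$ on $\mathcal H$. Its variance is at most $\delta^2$ at every regression function.*

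*(ii) There is an absolute $c>0$ with the following property. Let $W$ be a conservative two-stage statistic of order 2 with $T\le cM/\log M$. Suppose that, for every $S$, its conditional variance at the zero function is at most 1. Then $E\,p_S(f)\le2/\pi+o(1)$ for some $f\in\mathcal H$, as $M\to\infty$.*

**Remark 4.** Part (i) adapts the $2/\pi$ theorem of Khot et al. (2007) and the halfspace tests of Matulef et al. (2010) and Balcan et al. (2012). Part (ii) is the new ingredient. Unlike Theorem 3(ii), it concerns a single pairwise statistic and does not exclude nonlinear combinations of several.

## Conclusion

For locally unbiased statistics of bounded variance, the worst-case cost of multiplying at most $k$ responses is the power $1+1/k$ of the sample size. A general reduction attains this cost, and product interactions show that no choice of route, kernel or training method avoids it. Neighbor correlation is thus always within the power $3/2$ of such statistics, and a two-way interaction already forces that loss.

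The results concern sample size and make no claim about running time. Whether the reduction can always be made conservative at exponent $1+1/k$ for $k\ge3$ remains open.

## Supplementary material

### Proof of Lemma 1

For bounded $h$, the polynomial $t\mapsto V(f+th)-G(f+th)$ is nonnegative near 0 and vanishes at 0. Its derivative $\langle 2f-\nabla G(f),h\rangle$ is therefore zero. ∎

### Proof of Theorem 1

Each term of $W$ involves at most $k$ evaluation points, so $W$ has order $k$. Symmetrization preserves $G$ and does not increase the variance. The Hoeffding (1948) decomposition at $P$ reads

$$F(z_1,\dots,z_n)=\sum_{J\subseteq[n]}F_{|J|}(z_J),$$

where $F_0=G(P)$ and each other $F_j$ integrates to zero in every argument. Put $v_j=\binom nj\|F_j\|^2$. Then $\sum_{j\ge1}v_j\le v$ and $\varphi=nF_1$.

Let $U_{a,b}$ be the average of $F_{a+b}$ over all choices of $a$ evaluation points and $b$ training points. Then

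$$A_r=\sum_{a+b\le n}\binom ra\binom{n-r}b\,U_{a,b}.$$

The coefficient counts pairs of subsets of $[n]$, one of size $a$ inside $[r]$ and one of size $b$ outside it. Inclusion and exclusion gives

$$\binom ra\binom{n-r}b=\sum_{i=0}^b(-1)^i\binom{a+i}a\binom{n-a-i}{b-i}\binom r{a+i}.$$

Extrapolation from $r=0,\dots,k$ to $r=n$ sends $\binom rl$ to $\binom nl$ if $l\le k$, and to 0 otherwise. Hence

$$W=\sum_{a=0}^k\sum_{b=0}^{n-a}\binom na\binom{n-a}b\,s_{a,b}\,U_{a,b},\qquad s_{a,b}=\sum_{i=0}^{k-a}(-1)^i\binom bi. \tag{10}$$

Here $s_{a,0}=1$, and $s_{a,b}=0$ for $1\le b\le k-a$. For larger $b$, we have $|s_{a,b}|=\binom{b-1}{k-a}\le2^{b-1}$.

Given $S$, the part of (10) with index $a$ is a U-statistic of the evaluation sample. Its kernel $\psi_a$ integrates to zero in every argument. Consequently

$$p_S(P)=\psi_0,\qquad \varphi_S=\psi_1,\qquad \mathrm{Var}(W\mid S)=\sum_{a=1}^k\|\psi_a\|^2\Big/\binom Ta.$$

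The contributions to $\psi_a$ from distinct subsets of training points are orthogonal. Using $\binom na\binom{n-a}b=\binom n{a+b}\binom{a+b}a$, we obtain

$$E\Big\|\psi_a-\binom naF_a\Big\|^2=\binom na\sum_{b>k-a}s_{a,b}^2\binom{a+b}a\frac{\binom{n-a}b}{\binom Tb}\,v_{a+b}.$$

The three factors before $v_{a+b}$ are at most $4^{b-1}$, $2^{a+b}$ and $(n/T)^b$. Therefore

$$E\Big\|\psi_a-\binom naF_a\Big\|^2\le\binom na2^{a-2}\tau^{k-a+1}v. \tag{11}$$

The cases $a=0$ and $a=1$ give the first two bounds in (3). The error in (11) has mean zero over $S$, so for $a\ge1$,

$$E\|\psi_a\|^2\le\binom na\big(v_a+2^{a-2}\tau^{k-a+1}v\big). \tag{12}$$

Since $\binom na/\binom Ta\le(\tau/8)^a$, summing gives $E\,\mathrm{Var}(W\mid S)\le\tau v/8+\tau^{k+1}v/12\le\tau v$. ∎

### Proof of Theorem 2

Run Algorithm 1 with $k=2$. The mean map of its output has the form

$$q(g)=q_0+\langle b,g\rangle+\langle g,Kg\rangle,$$

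where $b$ and the symmetric Hilbert–Schmidt operator $K$ are determined by $F$, $S$ and $\nu$. Let $\mathcal E$ be spanned by $b$ and the $D$ eigenfunctions of $K$ with the largest absolute eigenvalues. Let $\Pi$ be the projection onto $\mathcal E$, and let $\kappa$ be its kernel.

(i) The mean of (5) at $g$ is $\|\Pi g\|^2\le V(g)$. Its summand has second moment $\dim\mathcal E\le D+1$. The conditional mean of the summand given one observation is $y\,\Pi g(\mathbf x)$, which has second moment at most 1. The variance formula for U-statistics gives the stated bound.

(ii) We have $\mathrm{Var}(y\mid\mathbf x)\ge3/4$. The function $\nabla q(f)-\nabla G(f)$ is the coefficient of $y-f(\mathbf x)$ in $\psi_1-\varphi$. The kernel of $K$ is the coefficient of $(y-f(\mathbf x))(y'-f(\mathbf x'))$ in $\psi_2$. Thus (3) and (12) yield

$$E\|\nabla q(f)-\nabla G(f)\|^2\le\tfrac43nv\tau^2,\qquad E\|K\|_{HS}^2\le\tfrac{16}9n^2v.$$

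Now $\nabla q(f)=b+2Kf$ and $\|f\|\le1/2$. The discarded eigenvalues are at most $\|K\|_{HS}/\sqrt D$ in absolute value. Hence

$$2\,\mathrm{dist}(f,\mathcal E)\le\|2f-\nabla G(f)\|+\|\nabla G(f)-\nabla q(f)\|+\|K\|_{HS}/\sqrt D.$$

Square this inequality and take expectations. Since $V(f)-\|\Pi f\|^2=\mathrm{dist}(f,\mathcal E)^2$, we obtain (6). ∎

### A bound on coefficients

Both lower bounds compare low order moments, as in the low-degree method (Kunisky, Wein, and Bandeira 2019), after conditioning on the training sample.

**Lemma 2.** *Let $W$ have order $k$ on $T$ observations with binary responses, and let $|f|\le1/2$. Write its mean map as $p(g)=p(0)+\sum_{l=1}^k\langle p_l,g^{\otimes l}\rangle$ with symmetric kernels $p_l$. Then $\|p_l\|^2\le C_kT^k\,\mathrm{Var}_fW$.*

*Proof.* Expand

$$W=\sum_{|I|\le k}w_I\prod_{i\in I}\big(y_i-f(\mathbf x_i)\big),$$

where the $w_I$ depend on the predictors. Conditional orthogonality gives $\sum_{I\ne\emptyset}Ew_I^2\le(4/3)^k\mathrm{Var}_fW$.

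The degree $l$ kernel in the expansion of $p$ about $f$ is a sum of $\binom Tl$ functions $E[w_I\mid\mathbf x_I]$. By Cauchy–Schwarz, its squared norm is at most $T^l(4/3)^k\mathrm{Var}_fW$. Expanding about 0 instead contracts these kernels with copies of $f$. Because $\|f\|\le1$, this costs only a factor depending on $k$. ∎

### Proof of Theorem 3

**(i)** Let $B_{j,a}$ be the set where $x_j\in I_a$ and all other coordinates lie in $I_0$. Then $\nu(B_{j,a})=\beta^{k-1}|I_a|$. For any regression function $f$, let $g_j$ be the step function whose value on $I_a$ is the average of $f$ over $B_{j,a}$. Put $\tilde f=2^{k-1}\prod_jg_j(x_j)$ and

$$G(f)=V(f)-\|f-\tilde f\|^2=2^k\Big\langle f,\prod_jg_j\Big\rangle-4^{k-1}\prod_j\|g_j\|^2. \tag{13}$$

Then $G\le V$ everywhere. On $\mathcal M$ we have $g_j=u_j/2$ and $\tilde f=f$, so $G=V$. By Lemma 1, it remains to estimate $G$ without bias.

Split the sample into $3k+1$ batches of size $n'=\lfloor n/(3k+1)\rfloor$. For a kernel $H\ge0$, average $H$ times the product of the responses, taking each argument from its own batch. By the Hoeffding decomposition and $|f|\le1$, the variance is at most

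$$\sum_{A\ne\emptyset}(n')^{-|A|}\|H_A\|^2, \tag{14}$$

where $H_A$ is $H$ integrated over the arguments outside $A$.

To estimate $\langle f,\prod_jg_j\rangle$, let $a_j$ index the interval containing $x^0_j$, and take

$$H(\mathbf x^0,\dots,\mathbf x^k)=\prod_j\frac{1\{\mathbf x^j\in B_{j,a_j}\}}{\nu(B_{j,a_j})}.$$

If $A$ consists of 0 and $s$ other indices, then $\|H_A\|^2=((L+1)\beta^{1-k})^s$. If $0\notin A$, then $H_A\le\beta^{(1-k)|A|}$. So (14) is at most $Cn^{-1}(1+L/n)^k$.

To estimate $\|g_j\|^2$, take

$$H(\mathbf x,\mathbf x')=\sum_a\frac{|I_a|\,1\{\mathbf x,\mathbf x'\in B_{j,a}\}}{\nu(B_{j,a})^2}.$$

Its marginals are at most $\beta^{1-k}$, and $\|H\|^2=(L+1)\beta^{2-2k}$. So (14) is at most $Cn^{-1}(1+L/n)$. These $k$ estimators are independent with means in $[0,1]$. Their product therefore has variance at most $Cn^{-1}(1+L/n)^k$. This proves the claim for order $2k$.

For order $k+1$, replace $4^{k-1}\prod_j\|g_j\|^2$ in (13) by $\sum_j\|g_j\|^2-(k-1)/4$. The two expressions have the same value and gradient when every $\|g_j\|^2=1/4$, as holds on $\mathcal M$.

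**(ii)** Call a pair $(j,a)$ with $a\ge1$ *unseen* if no training point has its $j$th coordinate in $I_a$. Condition on $S$ and on all signs that are not unseen. The unseen signs remain independent and fair.

Let $\mathcal U$ be the set of points whose $k$ coordinates all lie in unseen intervals. Put $h=f1_{\mathcal U}$ and $f'=f-h$. If $T\le L/(10k)$, then

$$\nu(\mathcal U)\ge(1-\beta)^k(1-T/L)^k\ge0.8.$$

Thus $V(f')\le0.05$, $\langle f,h\rangle\ge0.2$ and $\|h\|\le1/2$.

We claim that every kernel $q\in L^2(\nu^l)$ fixed by the conditioning satisfies

$$E\langle q,h\otimes f^{\otimes(l-1)}\rangle^2\le L^{-k}\|q\|^2, \tag{15}$$

where the expectation is over the unseen signs.

For a tuple $X=(\mathbf x^1,\dots,\mathbf x^l)$, let $A(X)$ be the set of unseen pairs that occur in it an odd number of times. The product $\prod_if(\mathbf x^i)$ equals the product of the signs in $A(X)$ times a known factor of modulus at most 1. Let

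$$\Omega_A=\{X:\mathbf x^1\in\mathcal U,\ A(X)=A\}.$$

Products over different sets of signs are orthonormal. The left side of (15) is therefore at most

$$\sum_A\Big(\int_{\Omega_A}|q|\Big)^2\le\max_A\nu^l(\Omega_A)\,\|q\|^2.$$

On $\Omega_A$, the points $\mathbf x^2,\dots,\mathbf x^l$ determine all $k$ intervals of $\mathbf x^1$. Hence $\nu^l(\Omega_A)\le L^{-k}$, which proves (15).

The kernels $p_l$ of $p_S$ are determined by $S$, and Lemma 2 gives $E\|p_l\|^2\le CT^k$. We have

$$\langle\nabla p_S(f),h\rangle=\sum_l l\,\langle p_l,h\otimes f^{\otimes(l-1)}\rangle,$$

$$p_S(f)-p_S(f')=\sum_l\sum_{i=0}^{l-1}\big\langle p_l,\ h\otimes f'^{\otimes i}\otimes f^{\otimes(l-1-i)}\big\rangle.$$

The indicators in $f'=f1_{\mathcal U^c}$ can be absorbed into the kernels. By (15), both quantities have second moment at most $C(T/L)^k$. This proves (9).

Choose $c$ so that this bound is at most $0.05^2$. Then (8) follows from

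$$\|\nabla p_S(f)-2f\|\ge0.8-2|\langle\nabla p_S(f),h\rangle|.$$

If $W$ is conservative, then $p_S(f')\le0.05$, and so $E\,p_S(f)\le0.1$.

**(iii)** Call a point *interior* if none of its coordinates lies in $I_0$. Let $f^\circ$ equal 0 at interior points and $f$ elsewhere. Then $V(f^\circ)\le k\beta/4=1/40$.

The coordinates are independent. So the probability that a given observation is interior and shares each of its $k$ intervals with some other observation is at most $(n/L)^k$. Outside an event of probability $n^{k+1}/L^k$, every interior observation therefore involves a sign that appears in no other observation.

For such predictors, the interior responses are fair, mutually independent, and independent of the other responses. They have the same law under $f^\circ$. The two mixture laws thus differ by at most $n^{k+1}/L^k$ in total variation. Validity at each $f^\circ$ completes the proof. ∎

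### Proof of Corollary 1

With $C$ from Theorem 3(i), take $C'=2^kC$ and $L=\lfloor(n/2)(nv/C)^{1/k}\rfloor$. Then $1+L/n\le(nv/C)^{1/k}$, so the variance is at most $v$. Also $L$ is at least a constant times $n(nv)^{1/k}$.

By (8) and $\mathrm{Var}(y\mid\mathbf x)\ge3/4$, any statistic covered by Theorem 3(ii) misses the influence function by at least $0.6$ in root mean square at some $f\in\mathcal M$. ∎

### Proof of Theorem 4

**(i)** For a regression function $f$, put

$$\theta_i=E[f(\mathbf x)x_i],\qquad s=\sum_i\theta_i^2\le1,\qquad q=\sum_i\theta_i^4,\qquad \Psi(f)=(s-2/\pi)^2+q.$$

Suppose $\Psi\to0$ along a sequence of functions, in any dimensions. Then $\ell=\langle\theta,\mathbf x\rangle/\sqrt s$ converges in law to $N(0,1)$ by Lindeberg's theorem. Since $E\ell^2=1$, also $E|\ell|\to\sqrt{2/\pi}$. Hence

$$E\big[(1-|f|)\,|\ell|\big]\le E|\ell|-\sqrt s\to0.$$

The limit law has no atom at 0, so $V(f)\to1$. It follows that there is $\epsilon=\epsilon(\delta)>0$, independent of $M$, such that $\Psi\le\epsilon$ implies $V\ge1-\delta/2$. Consequently

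$$G=1-\delta/2-\Psi/\epsilon\le V$$

at every regression function.

Now let $f\in\mathcal H$, with $\|w\|=1$. We have $|\theta_i|\le P(|\sum_{j\ne i}w_jx_j|\le|w_i|)$, which tends to 0 uniformly by the Berry–Esseen theorem. So $q\to0$. Next,

$$\sqrt s\ge\langle\theta,w\rangle=E|\langle w,\mathbf x\rangle|\to\sqrt{2/\pi}.$$

Thus $\ell$ is again asymptotically normal, and $\sqrt s\le E|\ell|\to\sqrt{2/\pi}$. Therefore $\Psi\to0$ uniformly on $\mathcal H$, and $G\ge1-\delta$ there for large $M$.

Let $\hat\theta^1,\dots,\hat\theta^4$ be the averages of $y\mathbf x$ over four independent batches of size $n$. Then

$$\hat\Psi=\big(\langle\hat\theta^1,\hat\theta^2\rangle-2/\pi\big)\big(\langle\hat\theta^3,\hat\theta^4\rangle-2/\pi\big)+\sum_i\hat\theta_i^1\hat\theta_i^2\hat\theta_i^3\hat\theta_i^4$$

has order 4 and mean $\Psi$. Within a batch,

$$E\hat\theta_i\hat\theta_j=(1-1/n)\theta_i\theta_j+1\{i=j\}/n.$$

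So each inner product has variance at most $2/n+M/n^2$, and the last sum has variance at most $14/n+M/n^4$. The statistic $1-\delta/2-\hat\Psi/\epsilon$ has all the stated properties when $n\ge C_\delta\sqrt M$.

**(ii)** Extra observations can be ignored, so take $T=\lfloor cM/\log M\rfloor$. Draw $w\sim N(0,I/M)$ and put $f=\mathrm{sign}\langle w,\cdot\rangle$.

Let $X$ be the $T\times M$ matrix of training predictors. Let $\Pi$ project onto its row space, and put $\Pi^\perp=I-\Pi$ and $\mu=\Pi w$. The pair $(X,\mu)$ determines $S$, and we condition on it.

With probability $1-o(1)$,

$$\lambda_{\min}(XX^\top)\ge M/2,\qquad \|\mu\|^2\le2T/M. \tag{16}$$

The first bound holds because the least singular value of $X^\top$ is at least $\sqrt M-C(\sqrt T+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.6.1). The second holds because, given $X$, the variable $M\|\mu\|^2$ is chi-squared with at most $T$ degrees of freedom.

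Assume (16). Each column of $X$ has squared norm $T$, so $\Pi_{ii}\le2T/M$ for all $i$. Call $\mathbf x$ *regular* if

$$|\langle\mu,\mathbf x\rangle|\le1/20\quad\text{and}\quad\max_i|(\Pi\mathbf x)_i|\le1/20.$$

By Hoeffding's inequality, the other points have mass at most $2(M+1)e^{-M/(1600T)}$. This is at most $M^{-4}$ for small $c$.

For regular $\mathbf x$, define

$$\sigma^2=\frac{\|\Pi^\perp\mathbf x\|^2}{M}\ge\frac{399}{400},\qquad t=\frac{\langle\mu,\mathbf x\rangle}{\sigma},\qquad a=2\Phi(t)-1,\qquad b=2\Phi'(t),$$

where $\Phi$ is the standard normal distribution function. Conditionally, $f(\mathbf x)=\mathrm{sign}(t+\gamma_{\mathbf x})$. The $\gamma_{\mathbf x}$ are jointly normal with mean zero, unit variance and correlations

$$r=\frac{\langle\Pi^\perp\mathbf x,\Pi^\perp\mathbf x'\rangle}{M\sigma\sigma'},$$

where primes denote values at $\mathbf x'$. The first two Hermite coefficients of $\mathrm{sign}(t+\cdot)$ are $a$ and $b$, and the squares of all its coefficients sum to 1. Mehler's formula gives

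$$Ef(\mathbf x)=a,\qquad \big|Ef(\mathbf x)f(\mathbf x')-aa'-bb'r\big|\le r^2. \tag{17}$$

We now build a weaker relationship with nearly the same two moments. Choose $i\in[M]$ and a sign $\xi$ uniformly and independently. Put

$$g(\mathbf x)=a+\xi\,b\,(\Pi^\perp\mathbf x)_i/\sigma$$

at regular points, and $g=0$ elsewhere. Regularity gives $|g|<0.9$, so $g$ is a regression function. At regular points, $Eg(\mathbf x)=a$ and $Eg(\mathbf x)g(\mathbf x')=aa'+bb'r$. Also, since $a^2\le t^2$ and $b^2\le2/\pi$,

$$E\,V(g)\le2/\pi+3T/M.$$

For fixed $\mathbf x'$, the Rademacher sum $\langle\mathbf x,\Pi^\perp\mathbf x'\rangle$ has fourth moment at most $3M^2$. Hence $r^4$ integrates to at most $4/M^2$ over regular pairs. Together with (17), this gives

$$\|Ef-Eg\|\le M^{-2},\qquad \|Ef^{\otimes2}-Eg^{\otimes2}\|\le3/M.$$

Lemma 2, applied at the zero function, bounds both kernels of $p_S$ by $CT$ in norm. Let $\bar p=E[p_S(f)\mid X,\mu]$. On (16), conservativeness yields

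$$\bar p\le E\,p_S(g)+CT/M\le2/\pi+o(1).$$

In every case $\bar p\le1$.

It remains to restrict the prior to $\mathcal H$. Gaussian tail bounds give $T\,P(f\notin\mathcal H)\to0$. The kernel bounds give $|p_S(f)-\bar p|\le CT$, and this difference has mean zero. Therefore

$$E\big[p_S(f)1\{f\in\mathcal H\}\big]\le E\big[\bar p\,1\{f\in\mathcal H\}\big]+CT\,P(f\notin\mathcal H)\le2/\pi+o(1).$$

Since $P(f\in\mathcal H)\to1$, some member of $\mathcal H$ satisfies the claimed bound. ∎
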